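# Second-Order Manifold Reconstruction under Unknown Coordinatewise Noise in High Dimension via Square-Free Sketch Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reconstruct a compact set of reach $\tau$ in $\mathbb R^n$ from samples whose coordinates carry independent, centered, $\sigma$-sub-Gaussian errors. The error laws are unknown and may depend on the clean point, and $\sigma$ is arbitrary. We assume a diameter of order $\tau$, a doubling sampling measure, a width condition that all closed $C^2$ manifolds satisfy, and that no coordinate carries more than a fraction $\beta$ of the length of a chord. The dimension of the set may vary from place to place.

For $C\beta^2\tau\le h\le\tau$, an explicit algorithm returns quasi-uniform points with spacing $h$ that lie within $Ch^2/\tau$ of the set. It uses $n(e\tau/h)^Ce^{C\Theta}$ samples, where $\Theta=\frac{\tau}{h}\log(1+\frac{\sigma^2}{\tau h})$ and $C$ does not depend on $n$. The order of the exponent $\Theta$ is optimal, even for known Gaussian noise. When $\sigma\ge4\beta\tau$, no amount of data gives a worst-case error of smaller order than $\beta^4\tau$. For known Gaussian noise the condition on $\beta$ can be dropped, and the minimax Hausdorff error for closed manifolds from $J$ samples has exact order $(\log\log J/\log J)^2$.

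**Keywords:** Manifold reconstruction, Manifold denoising, Unknown noise, Sketching, High dimensions

## 1 Introduction

A single noisy image may reveal almost nothing about its object, while a large collection of such images still traces a low-dimensional manifold. The noise vector can be longer than the whole manifold. Its distribution is seldom known, and it often changes with the pixel and with the signal. We ask how accurately the collection determines the manifold, and how many samples this takes.

Faigenbaum-Golovin and Levin [4] approached this problem by extending the projection method of [11] to high dimension. Their Manifold Locally Optimal Projection (MLOP) computes weights in a low-dimensional sketch and applies them in the full space. It aims at quasi-uniform points with spacing $h$ and error $O(h^2)$. Their experiments add substantial noise to every coordinate and include a set of varying dimension. Their approximation theorem, however, assumes noise-free data.

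Table 1 lists the closest guarantees for noisy data. Most of them concern a prescribed noise law. Fast rates at a fixed noise level are known under special hypotheses, such as uniform noise in a tube [1], or Gaussian noise and a manifold exposed by balls [7].

**Table 1.** Reconstruction from $J$ noisy samples.

| Work | Noise | Set | Error |
|---|---|---|---|
| Genovese et al. [9] | known Gaussian | manifold, possibly unbounded | between $(\log J)^{-1}$ and about $(\log J)^{-1/2}$ |
| Fefferman et al. [6] | Gaussian, small | manifold, Lipschitz density | $O(d\sigma^2/\tau)$ |
| Li, Yao [10] | Gaussian, small | manifold | $O(\sigma^2)$ |
| Shen et al. [15] | Gaussian | manifold | first order in $\sigma$ |
| Capitao-Miniconi et al. [3] | unknown, two independent blocks, independent of the signal | general support | about $(\log J)^{-1}$ at best |

We prove the order $O(h^2)$ for unknown noise of any size, with $h$ allowed to be far below the noise level. The noise must be centered, sub-Gaussian and independent across coordinates, given the clean point. The set must satisfy Definition 1 below, whose parameter $\beta$ can be of order $n^{-1/2}$. Put
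$$\Theta(h)=\frac{\tau}{h}\log\Big(1+\frac{\sigma^2}{\tau h}\Big).$$

- For $C\beta^2\tau\le h\le\tau$, error $Ch^2/\tau$ is attained with $n(e\tau/h)^Ce^{C\Theta(h)}$ samples (Theorem 4.2).
- Finding even one point with error below $h^2/(2\tau)$ takes $ce^{c\Theta(h)}$ samples in the worst case, for known Gaussian noise (Theorem 4.3). So in the above range, ignorance of the noise costs only a constant factor in the exponent, apart from the polynomial prefactor.
- If $\sigma\ge4\beta\tau$, two curves at distance $c\beta^4\tau$ can generate exactly the same data distribution (Theorem 4.5). The lower limit on $h$ is then sharp.

The lower bounds assume $n\ge4\lceil\beta^{-2}\rceil$. Every set with more than one point has $n\ge\beta^{-2}$.

The method rests on one operation. We expand the weight function in the coordinates of the sample and delete every monomial in which a coordinate is repeated. Noise does not change the expectation of what remains. The main work is to show that what remains is still localized.

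Several ingredients have precedents. Multilinear moment estimates underlie the sharp rates for binomial mixtures [16, 18]. These, and the rates for Gaussian mixtures on an interval [19], are one-dimensional, first-order analogues of our bounds. Replacing an exponential by a product of linear factors is a device from martingale limit theory [12]. We also use the ideas of leaving a coordinate out of its own weight [2], deleting the diagonal of a covariance [8], and taking the $L_1$-median of batch means [13].

## 2 Denoising and Reconstruction with Square-Free Weights

Fix $d\ge1$ and $\rho\ge12$. The letters $C,c$ denote positive constants that depend only on $d$ and $\rho$. Balls are closed, $|\cdot|$ is the Euclidean norm, $\langle y\rangle=1+|y|$, and the product $a\cdot y$ is bilinear. A set has reach at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point in it.

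**Definition 1.** A probability measure $\mu$ with compact support $\mathcal M\subset\mathbb R^n$ is *$(\tau,\beta)$-admissible*, where $0<\beta\le1$, if the following hold for all $x,x'\in\mathcal M$.

- **(A1)** $\mathcal M$ has reach at least $\tau$ and diameter at most $\rho\tau$.
- **(A2)** $\mu(B(x,tr))\le\rho t^d\mu(B(x,r))$ for $r>0$ and $t\ge1$.
- **(A3)** For every unit vector $\nu$, with $\operatorname{wid}(\nu)$ the width of $\mathcal M$ in that direction,
$$|\nu\cdot(x-x')|\le\Big(\frac1{10}+\frac{\rho\operatorname{wid}(\nu)}{\tau}\Big)|x-x'|.$$
- **(A4)** $|x-x'|_\infty\le\beta|x-x'|$.

Condition (A2) is the analogue for measures of the $h$-$\rho$ condition of [4], and $d$ is only an upper bound on the dimension. Condition (A3) follows from (A1) for closed (compact, boundaryless) $C^2$ manifolds, by Lemma 3.4. It holds for any compact set once $\tau/\rho$ is at most its least width within its affine hull. Only (A4) depends on the position of $\mathcal M$ relative to the coordinate axes.

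**Definition 2.** A *sample with noise level $\sigma$* is $p=x+\xi$, where $x\sim\mu$ and, given $x$, the coordinates $\xi_i$ are independent and satisfy
$$\mathbb E[e^{t\xi_i}\mid x]\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).$$
The data $P$ consist of $J$ independent samples. Each is replaced, independently with probability $\eta$, by an outlier drawn from an arbitrary fixed law.

In particular $\mathbb E[\xi_i\mid x]=0$. The law of $\xi_i$ may depend on $i$ and on $x$ in any measurable way.

For an entire function $F$ on $\mathbb R^n$, let $[F]_K$ be the sum of those terms of its Taylor series at $0$ that have degree at most $K$ and contain no variable twice. We allow $K=\infty$ and treat vector-valued $F$ componentwise. For fixed $z$ and noise with independent centered coordinates,
$$\mathbb E\,[F]_K(z+\xi)=[F]_K(z).\tag{1}$$

The algorithm uses an $n\times m$ sketch matrix $S$, built in Section 3.1, with $m=m(d,\rho)$. Put $A=m+d+4$. Choose a nonzero Schwartz function $\psi$ on $\mathbb R^m$ with Fourier support in $B(0,\frac12)$, and set $\phi=\langle\cdot\rangle^{-A-2}*|\psi|^2$. Then $\phi$ has Fourier support in $B(0,1)$, and
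$$c\langle s\rangle^{-A-2}\le\phi(s)\le C\langle s\rangle^{-A-2}.\tag{2}$$
Our weights are
$$\omega_v(s)=\phi(s-v)\,e^{-|s|^2/2k},\qquad v\in\mathbb R^m,$$
where the integer $k$ is specified below.

The constants $C_1,\Lambda,K_0,L$ are fixed in Section 4, in this order. Let $\mathcal V$ be a finite $1$-net of $B(0,\Lambda)\subset\mathbb R^m$. Put $\ell=\lfloor\log_2(\tau/h)\rfloor+1$ and $h_l=2^{\ell-l}h$, so that $\tau/2<h_1\le\tau$ and $h_\ell=h$.

From $P$ form disjoint groups $P_0,\dots,P_\ell$, each consisting of $J_1$ batches of even size $J_0$. An $L_1$-median of a finite family is a point minimizing the sum of the distances to its members. We write $\operatorname{Med}_l T$ for an $L_1$-median of the batch means of $T(p)$ in $P_l$.

**Algorithm 1.** *Input:* $P$, $h$, and the bounds $d,\rho,\tau,\sigma,\beta$.

1. Compute $S$ from $P_0$, and set $Q_0=\{\operatorname{Med}_0\,p\}$.
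2. For $l=1,\dots,\ell$, do the following.
   - If $\sigma^2\ge\tau h_l$, put $k=\lceil L\tau/h_l\rceil$ and $\chi\equiv1$. Otherwise put $k=\lceil L(\sigma^2/h_l^2+\log(e\tau/h_l))\rceil$ and $\chi(y)=\mathbf 1\{|S^Ty|\le k/8\}$.
   - For each $q\in Q_{l-1}$ and $v\in\mathcal V$, write $y=(p-q)/h_l$ and compute
   $$(\hat a_0,\hat a_1,\hat a_2)=\operatorname{Med}_l\ \chi(y)\Big[\big(1,\ y,\ |S^Ty-v|^2\big)\,\omega_v(S^Ty)\Big]_{K_0k}.$$
   If $\hat a_0>0$ and $\hat a_2\le(C_1+1)\hat a_0$, propose the point $q+h_l\hat a_1/\hat a_0$.
   - Let $Q_l$ be a maximal $h_l$-separated subset of the proposed points.
3. Output $Q=Q_\ell$.

## 3 Details of the Construction

### 3.1 Robust Averages and the Sketch

**Lemma 3.1.** *Suppose that each of $J_1$ independent random points in a finite-dimensional normed space lies within $r$ of $\theta$ with probability at least $7/8$. Then, with probability at least $1-e^{-J_1/32}$, every $L_1$-median lies within $3r$ of $\theta$.*

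*Proof.* By Hoeffding's inequality, with this probability at least three quarters of the points lie within $r$ of $\theta$. Moving from $\theta$ to a point at distance $t>3r$ then increases the mean distance by at least $\frac34(t-2r)-\frac14t>0$. ∎

We will have $\eta J_0\le1/16$. It therefore suffices to check the hypothesis with probability $15/16$ for a batch without outliers.

To construct $S$, compute $J_0^{-1}\sum_{j\le J_0/2}(p_{2j}-p_{2j-1})(p_{2j}-p_{2j-1})^T$ in each batch of $P_0$ and set its diagonal to zero. Let $\hat\Gamma$ be an $L_1$-median of these symmetric matrices in the operator norm. Fix $\lambda=c\tau^2$ with $c$ small, and put
$$m=\lceil\rho^2\tau^2/\lambda\rceil,\qquad b=10\sqrt m\,\beta.$$
Let $H$ be the span of the eigenvectors of $\hat\Gamma$ with eigenvalue above $2\lambda$. If $\dim H>m$, declare failure. Otherwise take an orthonormal basis of $H$ as columns and pad with zero columns to width $m$. Replace every row of norm greater than $b$ by zero. The result is $S$.

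**Lemma 3.2.** *Let $\beta\le c$, $J_0\ge Cn(1+\sigma/\tau)^4$ and $\eta J_0\le1/16$. With probability at least $1-2e^{-J_1/32}$, the point of $Q_0$ is within $\tau$ of $\mathbb Ex$, the construction succeeds, and*
$$\|S\|\le1,\qquad\text{every row of $S$ has norm}\le b,\qquad|S^T(x-x')|\ge\tfrac12|x-x'|\quad(x,x'\in\mathcal M).\tag{3}$$

*Proof.* The claim on $Q_0$ follows from Chebyshev's inequality and Lemma 3.1.

Let $\Gamma$ be the covariance of $\mu$. It agrees with the covariance of $p$ off the diagonal, and $\Gamma_{ii}\le\beta^2\rho^2\tau^2$. For $N\ge n$ independent copies of a vector in $\mathbb R^n$ with sub-Gaussian norm $\varsigma$, the empirical second moment has operator-norm error at most $C\varsigma^2\sqrt{n/N}$ with probability at least $15/16$ [17, Remark 5.40]. Here $\varsigma\le C(\sigma+\tau)$. Deleting the diagonal at most doubles an operator norm. Lemma 3.1 therefore gives $\|\hat\Gamma-\Gamma\|\le\lambda$.

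The quadratic form of $\Gamma$ exceeds $\lambda$ on unit vectors of $H$, and $\operatorname{tr}\Gamma\le\rho^2\tau^2$. Hence $\dim H\le m$. By (A1) and (A2),
$$\mu(B(x,r))\ge\rho^{-1}\Big(\frac r{\rho\tau}\Big)^d\qquad(x\in\mathcal M,\ r\le\rho\tau).\tag{4}$$
Let $\nu\perp H$ be a unit vector and let $w=\operatorname{wid}(\nu)$. Using balls of radius $w/4$ around the two extreme points in direction $\nu$, we get
$$3\lambda\ge\nu^T\Gamma\nu\ge\rho^{-2}\Big(\frac{w}{4\rho\tau}\Big)^{2d}\Big(\frac w2\Big)^2.$$
We choose $\lambda$ so that this forces $w\le\tau/(10\rho)$. By (A3), every chord $z=x-x'$ is then within $|z|/5$ of $H$.

At most $m/b^2$ rows are deleted. By (A4), the part of $z$ in these coordinates has norm at most $|z|/10$. Thus $|S^Tz|\ge(\frac45-\frac1{10})|z|$. ∎

### 3.2 Local Averages and Local Convex Hulls

We use two standard facts about a set $\mathcal M$ of reach at least $\tau$.

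First, suppose that $y$ is the nearest point of $\mathcal M$ to $y+r\nu$, where $|\nu|=1$ and $0<r<\tau$. Then, by [5, Theorem 4.8],
$$\nu\cdot(x-y)\le|x-y|^2/(2\tau)\qquad(x\in\mathcal M).\tag{5}$$

Second, a closed $C^2$ manifold has reach at least $\tau$ exactly when $\operatorname{dist}(x-y,T_y\mathcal M)\le|x-y|^2/(2\tau)$ for all $x,y\in\mathcal M$ [5, Theorem 4.18]. Its unit-speed geodesics then have acceleration at most $1/\tau$ [14, Proposition 6.1].

**Lemma 3.3.** *If a probability measure $\pi$ on $\mathcal M$ has mean $\bar x$ and $\int|x-\bar x|^2d\pi\le R^2$, then $\operatorname{dist}(\bar x,\mathcal M)\le\min(R,R^2/\tau)$.*

*Proof.* Let $r=\operatorname{dist}(\bar x,\mathcal M)$. Clearly $r\le R$. If $r\ge\tau$, then $r\le r^2/\tau\le R^2/\tau$. If $0<r<\tau$, integrating (5) gives $r\le(R^2+r^2)/(2\tau)\le R^2/\tau$. ∎

**Lemma 3.4.** *Let $\mathcal M$ be a closed $C^2$ manifold of positive dimension and reach at least $\tau$. Then (A3) holds. Suppose further that $Q$ is finite, $d_H(Q,\mathcal M)\le r$, and every point of $Q$ is within $\delta$ of $\mathcal M$. Then $\widehat{\mathcal M}=\bigcup_{q\in Q}\operatorname{conv}(Q\cap B(q,6r))$ satisfies*
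$$d_H(\widehat{\mathcal M},\mathcal M)\le\delta+49r^2/\tau.$$

*Proof.* Following a geodesic for time $\tau/10$ shows that $|\nu\cdot t|\le\frac1{20}+10\operatorname{wid}(\nu)/\tau$ for every unit tangent vector $t$. A chord $z$ with $|z|\le\tau/10$ has normal part at most $|z|/20$, which gives (A3) for such chords. For longer chords, use $|\nu\cdot z|\le\operatorname{wid}(\nu)$.

Each point of $\widehat{\mathcal M}$ is within $\delta$ of a convex combination of points of $\mathcal M\cap B(q,7r)$, for some $q$. Lemma 3.3 bounds its distance to $\mathcal M$.

Conversely, let $x\in\mathcal M$. We may assume $r<\tau/5$, since otherwise $r\le5r^2/\tau$. For each unit $t\in T_x\mathcal M$, the geodesic of length $3r$ in direction $t$ ends within $r$ of $x+3rt$. So some $q\in Q\cap B(x,5r)$ has $(q-x)\cdot t>0$. By separation, some convex combination of the vectors $q-x$, with $q\in Q\cap B(x,5r)$, has zero tangential part. Its normal part is at most $\delta+18r^2/\tau$. All these points $q$ lie within $6r$ of a point of $Q$ nearest to $x$. ∎

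## 4 Main Results

### 4.1 Localization of the Square-Free Weights

In this subsection the resolution is normalized to $1$, and $\Lambda\ge1$ is fixed. Let $S$ satisfy the first two conditions of (3). Let $f:\mathbb R^m\to\mathbb R$ have Fourier support in $B(0,1)$ and satisfy $|f(s)|\le\langle s\rangle^{-A}$. Put $K=K_0k$ and
$$\omega(s)=f(s)e^{-|s|^2/2k},\qquad W(y)=[\omega(S^Ty)]_K,\qquad V(y)=[y\,\omega(S^Ty)]_K.$$

**Proposition 4.1.** *There are constants $K_0,L_0,C,c$, depending only on $m,A,\Lambda$, with the following property. Let $k\ge L_0$ and $b^2k\le c$. Let $z\in\mathbb R^n$ and $s=S^Tz$ satisfy $|z|\le2|s|+3\Lambda$. Let $y=z+\xi$, where the $\xi_i$ are independent and $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$. Assume one of the following:*

- *(I) $|z|\le k$ and $\chi=1$;*
- *(II) $k\ge L_0\sigma^2$ and $\chi=\mathbf 1\{|S^Ty|\le k/8\}$.*

*Then*
$$|\mathbb E\chi W(y)-\omega(s)|+|\mathbb E\chi V(y)-z\,\omega(s)|\le C\Big(b^2+e^{-ck}+b\frac{|z|_\infty}{\langle z\rangle}\Big)\langle z\rangle^{3-A},\tag{6}$$
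$$\mathbb E\,\chi\big(W(y)^2+|V(y)|^2\big)\le n\,(2+\sigma^2/k)^{Ck}.\tag{7}$$

*Proof.* There are four steps.

**1. An integral formula.** Write $f(s)=\int_{|t|\le1}\hat f(t)e^{\mathrm it\cdot s}dt$. We have $|\hat f|\le C$ because $A>m$. Let $g\sim N(0,I_m/k)$, so that $\mathbb E_ge^{\mathrm ig\cdot s}=e^{-|s|^2/2k}$. For $a\in\mathbb C^n$ put
$$\Pi(a,y)=\prod_i(1+a_iy_i)=[e^{a\cdot y}]_\infty.$$
For $u\in\mathbb C^n$ with $|u|\le1/k$, define
$$F^u(y)=[e^{u\cdot y}\omega(S^Ty)]_\infty=\mathbb E_g\int\hat f(t)\,\Pi\big(u+\mathrm iS(t+g),y\big)\,dt.\tag{8}$$
Let $F^u_j$ be its homogeneous part of degree $j$ in $y$, and let $W^u=\sum_{j\le K}F^u_j$. Then $W=W^0$ and $V=\nabla_uW^u|_{u=0}$.

By Cauchy's estimate, a norm bound that is uniform in $u$ passes to every unit directional derivative at $u=0$, at the cost of a factor $k$. This is how bounds for $W^u$ will give bounds for $\nu\cdot V$, where $|\nu|=1$.

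For an entire function $G$ of exponential type, a shift of contour gives $\mathbb E_g[e^{\mathrm ig\cdot s}G(g)]=e^{-|s|^2/2k}\,\mathbb E_gG(g+\mathrm is/k)$. Hence, for every $y$,
$$F^u(y)=e^{-|s|^2/2k}\,\mathbb E_g\int\hat f(t)e^{\mathrm it\cdot s}\;e^{-\zeta\cdot s}\,\Pi(u+S\zeta,y)\,dt,\qquad\zeta=\mathrm i(t+g)-\frac sk.\tag{9}$$

**2. The noise-free value.** Assume $|z|\le k$. We first record three estimates.

If $G$ is entire on $\mathbb C^m$, then
$$\Big|\int\hat f(t)e^{\mathrm it\cdot s}G(t)\,dt\Big|\le C\langle s\rangle^{-A}\sup_{t\in\mathbb C^m,\ |t|\le3}|G(t)|.\tag{10}$$
To see this, multiply $G$ by a fixed smooth cutoff that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. By Cauchy's estimates, the inverse Fourier transform of the product is at most $C\sup|G|\,\langle\cdot\rangle^{-A}$. Its convolution with $f$ obeys a bound of the same form, since $A>m$.

Next, since $(4+|g|)^2\le32+2|g|^2$,
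$$\mathbb E_g\,(4+|g|)^2e^{\gamma(4+|g|)^2}\le Ce^{32\gamma}\qquad(0\le\gamma\le k/8).\tag{11}$$

Finally, the conditions $b^2k\le c$ and $|z|\le\min(k,2|s|+3\Lambda)$ give, for $c$ small,
$$b^2|z|^2\le k/16,\qquad32b^2|z|^2\le\frac{|s|^2}{4k}+C.\tag{12}$$

Now take $u=0$ and $y=z$ in (9), and put $w_i=(S\zeta)_iz_i$. Since $\sum_iw_i=\zeta\cdot s$, we have
$$e^{-\zeta\cdot s}\,\Pi(S\zeta,z)=\prod_i(1+w_i)e^{-w_i}.$$
For complex $|t|\le3$ we have $|\zeta|\le4+|g|$. Therefore
$$\sum_i|w_i|^2\le X:=b^2|z|^2(4+|g|)^2.$$
For every complex $w$,
$$|(1+w)e^{-w}-1|\le\int_0^{|w|}re^r\,dr\le e^{|w|^2}-1.$$
So the product differs from $1$ by at most $e^X-1\le Xe^X$. Replacing it by $1$ in (9) gives exactly $\omega(s)$.

Differentiating (9) in $y_i$, with $s$ fixed, replaces the product by $(S\zeta)_ie^{-w_i}\prod_{j\ne i}(1+w_j)e^{-w_j}$. This has modulus at most $2b|\zeta|e^X$. By (10)–(12) and $\langle z\rangle\le C\langle s\rangle$,
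$$|F^0(z)-\omega(s)|\le Cb^2\langle z\rangle^{2-A},\qquad|\partial_iF^0(z)|\le Cb\langle z\rangle^{-A}.\tag{13}$$

The $i$-th coordinate of $\nabla_uF^u(z)|_{u=0}$ is $z_i$ times the value of $F^0$ with $z_i$ set to zero. Since $F^0$ is affine in $z_i$, this equals $z_iF^0(z)-z_i^2\partial_iF^0(z)$. Hence
$$\big|\nabla_uF^u(z)|_{u=0}-z\,\omega(s)\big|\le Cb^2\langle z\rangle^{3-A}+Cb|z|_\infty\langle z\rangle^{1-A}.\tag{14}$$

**3. Moments, and case (I).** Let $\|\cdot\|_r$ be the $L^r$ norm with respect to $\xi$, and let $z$ be arbitrary. Expanding the fourth power and using $\mathbb E\xi_i=0$ gives $\|c_0+c_1\xi_i\|_4^2\le|c_0|^2+C\sigma^2|c_1|^2$ for complex $c_0,c_1$. By independence,
$$\|\Pi(a,y)\|_4^2\le\prod_i\big(|1+a_iz_i|^2+C\sigma^2|a_i|^2\big).$$
This yields two bounds:
$$\|\Pi(a,y)\|_4\le\exp\big(|a||z|+C\sigma^2|a|^2\big),\tag{15}$$
$$\|\Pi(a,y)\|_4\le|e^{a\cdot z}|\exp\Big(\tfrac12\sum_i|a_iz_i|^2+C\sigma^2|a|^2\Big).\tag{16}$$

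Apply (15) to $\vartheta a$ on the circle $|\vartheta||a|=j/(|z|+\sigma\sqrt j)$, and use Cauchy's estimate in $\vartheta$. The part of $\Pi(a,y)$ of degree $j\ge1$ then has $L^4$ norm at most $(C|a|(|z|+\sigma\sqrt j)/j)^j$. In (8) we have $|a|\le2+|g|$, and $\mathbb E_g(2+|g|)^j\le C^j(1+\sqrt{j/k})^j$. Thus
$$\|F_j^u(y)\|_4\le C\Big[\frac{C_0(|z|+\sigma\sqrt j)(1+\sqrt{j/k})}{j}\Big]^j,\tag{17}$$
where $C_0$ depends only on $m$.

If $|z|\le k$, $k\ge L_0\sigma^2$ and $j>K_0k$, the bracket is at most $2C_0(K_0^{-1/2}+L_0^{-1/2})$. We fix the integer $K_0$ so that this is at most $1/e$ for all $L_0\ge K_0$. Then
$$\|F^u(y)-W^u(y)\|_4\le Ce^{-k}\qquad(|z|\le k,\ k\ge L_0\sigma^2).\tag{18}$$
In particular, (18) holds for $y=z$, by taking $\sigma=0$.

For $M\ge0$ we have $\sum_{j\le K}M^j/j!\le e^K(1+M/K)^K$. Summing (17) over $j\le K$ therefore gives, for all $z$ and $\sigma$,
$$\|W^u(y)\|_4\le\big(2+|z|/k+\sigma/\sqrt k\big)^{Ck},\tag{19}$$
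with $C$ independent of $L_0$.

In case (I), identity (1) gives $\mathbb EW(y)=W(z)$ and $\mathbb EV(y)=V(z)$. So (6) follows from (13), (14) and the noise-free form of (18). Whenever $|z|\le k$, in either case, (7) follows from (19) by summing over the $n$ coordinates of $V$.

**4. Case (II).** The columns of $S$ have norm at most $1$ and $\sigma^2\le k/L_0$. Therefore
$$\Pr(|S^T\xi|\ge r)\le2m\exp\Big(-\frac{L_0r^2}{2mk}\Big).\tag{20}$$
We take $L_0$ large and distinguish three regions.

*(a) $|z|\le k$ and $|s|\le k/16$.* Here $\chi=0$ forces $|S^T\xi|\ge k/16$. Hölder's inequality, (19) and (20) give $\|(1-\chi)W^u(y)\|_2\le Ce^{-k}$. So (6) follows from case (I).

*(b) $|z|\le k$ and $|s|>k/16$.* For real $|t|\le1$, inequality (16) and $|u||z|\le1$ give
$$\|e^{-\zeta\cdot s}\,\Pi(u+S\zeta,y)\|_4\le Ce^{\gamma(4+|g|)^2},\qquad\gamma=b^2|z|^2+C\sigma^2\le k/8.$$
By (9), (11) and (12),
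$$\|F^u(y)\|_4\le C\exp\Big(-\frac{|s|^2}{4k}+\frac{Ck}{L_0}\Big)\le Ce^{-ck}.$$
By (18), the same bound holds for $W^u(y)$.

*(c) $|z|>k$.* Since $k\ge6\Lambda$, we have $|s|\ge|z|/4$. So $\chi=1$ forces $|S^T\xi|\ge|z|/8$. By (19), $\|W^u(y)\|_4\le e^{C|z|}$. Hölder's inequality and (20) give $\|\chi W^u(y)\|_2\le Ce^{-|z|}$. This also proves (7) in this region.

In regions (b) and (c) we also have $|\omega(s)|\le e^{-c\max(k,|z|)}$. Each term on the left of (6) is thus at most $C(k+|z|)e^{-c\max(k,|z|)}$. After decreasing $c$, this is at most $Ce^{-ck}\langle z\rangle^{-A}$. ∎

### 4.2 Order of Approximation

**Theorem 4.2 (Second-order reconstruction).** *There is $C=C(d,\rho)$ with the following property. Let $\mu$ be $(\tau,\beta)$-admissible, let $P$ be as in Definition 2 with any $\sigma>0$, and let $0<\alpha<1$. Put $J_h=n(e\tau/h)^Ce^{C\Theta(h)}$, and assume*
$$C\beta^2\tau\le h\le\tau,\qquad J\ge J_h\log(2/\alpha),\qquad\eta\le1/J_h.$$
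*Then, with probability at least $1-\alpha$, Algorithm 1 (with $J_0,J_1$ as chosen in the proof) returns an $h$-separated set $Q$ such that*
$$\max_{x\in\mathcal M}\operatorname{dist}(x,Q)\le Ch,\qquad\max_{q\in Q}\operatorname{dist}(q,\mathcal M)\le Ch^2/\tau.$$
*If $\mathcal M$ is a closed $C^2$ manifold of positive dimension, then on the same event the set $\widehat{\mathcal M}$ of Lemma 3.4, with $r=\Lambda h$, satisfies $d_H(\widehat{\mathcal M},\mathcal M)\le Ch^2/\tau$.*

*Proof.* Step 1 below defines a constant $C_1$ that does not depend on $\Lambda$. Put
$$C_2=2\sqrt{C_1+2},\qquad\Lambda=2(C_2+\rho+2).$$
We work on the event of Lemma 3.2 and prove by induction that
$$d_H(Q_{l-1},\mathcal M)\le\Lambda h_l.\tag{21}$$
For $l=1$ this holds because the point of $Q_0$ is within $(\rho+1)\tau$ of every point of $\mathcal M$.

Assume (21) and condition on $P_0,\dots,P_{l-1}$. Put $\varepsilon=h_l/\tau\le1$ and rescale so that $h_l=1$. For $q\in Q_{l-1}$ and $v\in\mathcal V$, write $z=x-q$ and $s=S^Tz$, and define
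$$(a_0,a_1,a_2)=\int\big(1,\ z,\ |s-v|^2\big)\,\omega_v(s)\,d\mu(x).$$
The probability measure $d\pi=\omega_v(s)\,d\mu/a_0$ has mean $\bar x=q+a_1/a_0$. Summing (A2) over dyadic shells gives
$$\int\langle x-x_0\rangle^{-d-1}d\mu(x)\le C\mu(B(x_0,1))\qquad(x_0\in\mathcal M).\tag{22}$$

**1. Every point has a concentrated weight.** Given $x_0\in\mathcal M$, choose $q$ with $|x_0-q|\le\Lambda$ and $v$ with $|S^T(x_0-q)-v|\le1$. By (3),
$$|s-v|\le\langle x-x_0\rangle\le3\langle s-v\rangle\qquad(x\in\mathcal M).$$
We take $L\ge(\Lambda+1)^2$, so that $e^{-|s|^2/2k}\ge1/2$ on $B(x_0,1)$. By (2), $\omega_v(s)\ge c$ on $\mathcal M\cap B(x_0,1)$ and $\omega_v(s)\le C\langle x-x_0\rangle^{-A-2}$ on $\mathcal M$. These constants do not depend on $\Lambda$. Hence (22) gives a constant $C_1$, independent of $\Lambda$, such that for this pair $(q,v)$,
$$\int\langle x-x_0\rangle^2d\pi\le C_1,\qquad a_2/a_0\le C_1,\qquad|\bar x-x_0|\le\sqrt{C_1}.\tag{23}$$

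**2. The bias.** Now let $(q,v)$ be arbitrary. Let $x_*\in\mathcal M$ be nearest to $q$, and put $\delta=|q-x_*|\le\Lambda$ and $\mu_*=\mu(B(x_*,1))$. By (2) and (22),
$$a_0\ge c\mu_*,\qquad|a_1|+a_2\le C\mu_*.\tag{24}$$
For $x\in\mathcal M$, (3) and (A4) give
$$|z|\le2|s|+3\Lambda,\qquad|z|_\infty\le\beta|z|+2\delta.$$

In both branches of the algorithm, $L\log(e/\varepsilon)\le k\le3L/\varepsilon$. Take $L\ge\max(L_0,\rho+\Lambda)$. Then the first branch falls under case (I) of Proposition 4.1, and the second under case (II). Write the hypothesis on $h$ as $h\ge C_*\beta^2\tau$. It gives $b^2\le100m\varepsilon/C_*$, so $b^2k\le c$ when $C_*$ is large compared with $L$.

The functions $\phi(s-v)$ and $|s-v|^2\phi(s-v)$ have Fourier support in $B(0,1)$ and are bounded by $C\langle s\rangle^{-A}$. Apply (6) to them, conditionally on $x$, and integrate using (22). Without outliers, the expectation of the statistic in Algorithm 1 differs from $(a_0,a_1,a_2)$ by at most
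$$C(b^2+e^{-ck}+b\delta)\mu_*\le C\big(\varepsilon/C_*+\varepsilon e^{-cL}+\delta/\sqrt{C_*}\big)\mu_*.\tag{25}$$
Here $C$ and $c$ do not depend on $L$ or $C_*$, and we have assumed $cL\ge1$.

**3. The sampling error.** In the original units, (7) bounds the second moment of the statistic by
$$Cn\Big(2+\frac{\sigma^2}{kh_l^2}\Big)^{Ck}\le n(e\tau/h)^{C'}e^{C'\Theta(h)},$$
where $C'$ depends on $L$. In the first branch this follows from $\sigma^2\ge\tau h_l$. In the second it follows from $\sigma^2/h_l^2\le\Theta(h_l)/\log2$. In both we use $\Theta(h_l)\le\Theta(h)$.

By (4), $\mu_*\ge c\varepsilon^d$. Choose $J_0$ of order $n(e\tau/h)^{C''}e^{C''\Theta(h)}$, with $C''$ large. Chebyshev's inequality and Lemma 3.1 show that the median is within $\varepsilon\mu_*/L$ of the expectation, except with probability $e^{-J_1/32}$.

Combine this with (24) and (25), choosing first $L$ and then $C_*$ large. We obtain $\hat a_0>0$ and
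$$\Big|\frac{\hat a_1}{\hat a_0}-\frac{a_1}{a_0}\Big|+\Big|\frac{\hat a_2}{\hat a_0}-\frac{a_2}{a_0}\Big|\le\frac\varepsilon2+\frac{\delta}{8\Lambda}\le1.\tag{26}$$

Since $\#Q_l\le(\#\mathcal V)^l$, the algorithm computes at most $(e\tau/h)^C$ medians. With $J_1=\lceil C\log(e\tau/h)+32\log(2/\alpha)\rceil$, the total failure probability, including that of Lemma 3.2, is at most $\alpha$. The requirement of that lemma on $J_0$ holds because $e^{\Theta(h)}\ge1+\sigma^2/\tau^2$. For $C$ large, the hypotheses of the theorem also ensure $\beta\le c$, $(\ell+1)J_0J_1\le J$ and $\eta J_0\le1/16$.

**4. Accuracy and covering.** If $(q,v)$ proposes a point $\hat q$, then $a_2/a_0\le C_1+2$ by (26). By (3),
$$\int|x-\bar x|^2d\pi=\tfrac12\iint|x-x'|^2d\pi\,d\pi\le2\iint|S^T(x-x')|^2d\pi\,d\pi\le\frac{4a_2}{a_0}\le C_2^2.$$
Lemma 3.3 and (26) give
$$\operatorname{dist}(\hat q,\mathcal M)\le\min\big\{C_2+1,\ (C_2^2+1)\varepsilon+\delta/8\big\}.\tag{27}$$

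Conversely, by (23) and (26), the pair chosen for $x_0$ in Step 1 does propose a point, and that point is within $\sqrt{C_1}+1$ of $x_0$. Passing to a maximal separated subset adds at most $1$. In the original units we conclude that
$$d_H(Q_l,\mathcal M)\le(C_2+2)h_l\le\Lambda h_l/2.$$
This completes the induction and proves the covering bound.

Let $\delta_l=\max_{q\in Q_l}\operatorname{dist}(q,\mathcal M)$. By (27) and $h_{l-1}=2h_l$,
$$\frac{\tau\delta_l}{h_l^2}\le C_2^2+1+\frac12\cdot\frac{\tau\delta_{l-1}}{h_{l-1}^2}.$$
Since $\tau\delta_0/h_0^2\le\rho+1$, it follows that $\delta_\ell\le Ch^2/\tau$. The last assertion follows from Lemma 3.4. ∎

### 4.3 Optimal Rate of Convergence

Both lower bounds use the two strands of a closed double helix. For an integer $\kappa\ge1$ and $R=4\tau$, let
$$\gamma_\pm(\theta)=\big(Re^{\mathrm i\theta},\ \pm R\kappa^{-2}e^{\mathrm i\kappa\theta}\big)\in\mathbb C^2=\mathbb R^4,$$
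with $\theta$ uniform on the circle.

Parameters at circular distance $t$ give a chord of length between $2Rt/\pi$ and $\sqrt2Rt$, and $|\gamma_\pm''|=\sqrt2R$. By the criterion in Section 3.2, the reach is at least $4R/(\sqrt2\pi^2)>\tau$. The diameter is at most $12\tau$, and the chord bounds give (A2) with $3t$ in place of $\rho t^d$. Lemma 3.4 gives (A3).

Put $N=\lceil\beta^{-2}\rceil$ and assume $n\ge4N$. Embed $\mathbb R^4$ isometrically in $\mathbb R^n$ by repeating each coordinate $N$ times, dividing by $\sqrt N$, and padding with zeros. Then (A4) holds as well. Call the resulting admissible curves $\mathcal M_\pm$. They satisfy
$$\operatorname{dist}(\mathcal M_+,\mathcal M_-)\ge R/\kappa^2.\tag{28}$$
Indeed, if $\kappa t\le\pi/2$, the second components differ by at least $\sqrt2R/\kappa^2$. Otherwise the first components differ by at least $R/\kappa$.

**Theorem 4.3 (Necessary sample size).** *Let $n\ge4\lceil\beta^{-2}\rceil$, $\sigma>0$, $0<h\le\tau$ and $J\le\frac19e^{\Theta(h)/43}$. Let the noise be $N(0,\sigma^2I_n)$, without outliers. For every estimator $\hat q\in\mathbb R^n$, there is a $(\tau,\beta)$-admissible measure on a smooth closed curve $\mathcal M$ such that*
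$$\Pr\big(\operatorname{dist}(\hat q,\mathcal M)\ge h^2/(2\tau)\big)\ge1/3.$$

*Proof.* Take $\kappa=\lceil\tau/h\rceil\le2\tau/h$. By (28), the curves are at least $h^2/\tau$ apart. The noise orthogonal to the embedded $\mathbb R^4$ carries no information. Let $\varphi$ be the density of $N(0,\sigma^2I_2)$. At $(y',y'')\in\mathbb R^4$, the two sample densities differ by
$$\frac1{2\pi}\int_0^{2\pi}\varphi(y'-Re^{\mathrm i\theta})\,\Delta(\theta,y'')\,d\theta,$$
where
$$\Delta(\theta,y'')=\varphi(y''-R\kappa^{-2}e^{\mathrm i\kappa\theta})-\varphi(y''+R\kappa^{-2}e^{\mathrm i\kappa\theta}).$$
The function $\Delta$ changes sign under $\theta\mapsto\theta+\pi/\kappa$. So its Fourier coefficients in $\theta$ vanish except at odd multiples of $\kappa$. Each has $L^1(dy'')$ norm at most $2$.

Let $c_j(y')$ be the Fourier coefficients of the first factor. Shifting $\theta$ by $\pm\mathrm it$ gives $(R\cos\theta,R\sin\theta)$ an imaginary part of length $R\sinh t$. Hence
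$$\|c_j\|_{L^1}\le\exp\Big(-|j|t+\frac{R^2\sinh^2t}{2\sigma^2}\Big).$$
Put $a=\kappa\sigma^2/R^2$ and $t=\frac12\log(1+a)$. The last term in the exponent equals $\kappa a/(8(1+a))$, which is at most $\kappa t/4$. Thus $\|c_{\pm j\kappa}\|_{L^1}\le\varrho^j$ for $j\ge1$, where $\varrho=(1+a)^{-3\kappa/8}$.

By Parseval's identity, the total variation distance for one sample is at most $\min(1,2\varrho/(1-\varrho))\le3\varrho$. Since $\log(1+x/16)\ge\frac1{16}\log(1+x)$, we have $\varrho\le e^{-\Theta(h)/43}$. For $J$ samples the distance is therefore at most $1/3$.

The two events $\operatorname{dist}(\hat q,\mathcal M_\pm)<h^2/(2\tau)$ are disjoint. Their probabilities under the respective laws sum to at most $4/3$, so one of them is at most $2/3$. ∎

Changing $h$ by a constant factor changes $\Theta(h)$ by at most a constant factor. So, where both theorems apply and $\Theta(h)\ge C\log(en\tau/h)$, the logarithm of the optimal sample size has exact order $\Theta(h)$.

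**Corollary 4.4 (Gaussian noise).** *If the noise is $N(0,\sigma^2I_n)$ with $\sigma$ known, the conclusions of Theorem 4.2 can be attained for every $0<h\le\tau$, without (A4).*

*In particular, fix $n\ge4$ and $d,\rho,\tau,\sigma$, and let $\eta=0$. Consider all measures satisfying (A1) and (A2) whose support is a closed $C^2$ manifold of positive dimension. The least Hausdorff error attainable with probability $3/4$, uniformly over this class, has exact order*
$$\Big(\frac{\log\log J}{\log J}\Big)^2\qquad(J\to\infty).$$

*Proof.* Let $N=\lceil C\tau/h\rceil$. Let $U:\mathbb R^n\to\mathbb R^{nN}$ repeat each coordinate $N$ times and divide by $\sqrt N$. Then $U\mathcal M$ inherits (A1)–(A3) and satisfies (A4) with $\beta=N^{-1/2}$.

Replace each sample $p$ by $Up+(I-UU^T)\xi'$, with an independent $\xi'\sim N(0,\sigma^2I_{nN})$. The result is a sample from $U\mathcal M$ with noise $N(0,\sigma^2I_{nN})$. Apply Theorem 4.2, map the output back by the contraction $U^T$, and pass again to a maximal $h$-separated subset. The extra factor $N$ in the sample size is absorbed by increasing $C$.

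For $h=t\tau\log\log J/\log J$ we have $\Theta(h)\sim t^{-1}\log J$. A large constant $t$ gives the upper bound. A small $t$, in Theorem 4.3 with $\beta=1$, gives the lower bound. ∎

This does not conflict with the lower bound $1/\log J$ of [9], whose class includes unbounded manifolds.

### 4.4 Uniqueness

With unknown noise, the distribution of the data need not determine the manifold.

**Theorem 4.5 (Limit of identifiability).** *Let $n\ge4\lceil\beta^{-2}\rceil$ and $\sigma\ge4\beta\tau$. There are two $(\tau,\beta)$-admissible measures on smooth closed curves $\mathcal M_\pm$, and a noise law as in Definition 2, for which the two sample distributions coincide and*
$$\operatorname{dist}(\mathcal M_+,\mathcal M_-)\ge\tfrac4{25}\beta^4\tau.$$

*Proof.* Use the double helix with $N=\lceil\beta^{-2}\rceil$ and $\kappa=2N+1\le5\beta^{-2}$. The distance bound follows from (28).

Each of the first $4N$ coordinates satisfies $|x_i|\le R/\sqrt N\le\sigma$. Given $x$, draw the corresponding $p_i\in\{\pm R/\sqrt N\}$ independently with mean $x_i$, and leave the other coordinates equal to zero. By Hoeffding's lemma this noise has level $\sigma$.

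The conditional probability of each outcome is a polynomial in the four coordinates of $\gamma_\pm(\theta)$, of degree at most $N$ in each. A monomial of even total degree in the last two coordinates is the same on both curves. A monomial of odd total degree in them contains only frequencies $j\kappa+j'$, with $j$ odd and $|j'|\le2N<\kappa$. It therefore integrates to zero. So every outcome has the same probability under both models. ∎

Conversely, suppose $C\beta^2\le1$ and apply Theorem 4.2 with $h=C\beta^2\tau$ and $\alpha<1/2$. Two admissible closed $C^2$ manifolds with the same sample distribution must then be within Hausdorff distance $C'\beta^4\tau$. Under the hypotheses of both theorems, the worst-case ambiguity thus has exact order $\beta^4\tau$, however large $\sigma$ is.

### 4.5 Complexity

Let $S_i$ be the rows of $S$. The polynomial $\prod_i(1+y_iS_i\cdot\zeta)$ in $\zeta\in\mathbb R^m$, truncated at degree $K$, can be computed in $O(nK^m)$ operations. Substituting $\zeta=\nabla$ and applying the result to $\omega$ at $0$ gives $W(y)$. Dividing out the $i$-th factor gives $V_i(y)$ in $O(K^m)$ further operations.

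Given the sketch and the Taylor coefficients of the weights, each statistic therefore costs $O(nK^m)$ operations, with $K\le C\tau/h$. This is linear in $n$. The sketch requires one preliminary computation with $n\times n$ matrices.

## 5 Examples

**A randomly rotated manifold.** As in the first experiment of [4], place a fixed closed $C^2$ manifold, with its uniform measure, in $\mathbb R^n$ by a random rotation. Concentration on the sphere gives $\beta^2=O(\log n/n)$ with high probability. For any noise as in Definition 2, enough samples then give Hausdorff error $O((\log n/n)^2)$.

**A set of varying dimension.** The set
$$\{(t,y)\in[-1,1]\times\mathbb R^2:\ |y|\le\max(t,0)^2\}$$
is a segment that opens into a solid horn, and it has positive reach. Sample $t$ uniformly, and then $y$ uniformly in the cross-section. Conditions (A1)–(A3) hold with $d=3$ and suitable $\tau,\rho$. After a random rotation in high dimension, Theorem 4.2 gives quasi-uniform points within $O(h^2)$ of the set, including at the junction.

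**Images.** Consider an admissible family of $n$-pixel images, scaled so that $\tau=1$. Suppose that $\beta$ and $\sigma$ both have order $n^{-1/2}$, so that noise and signal are comparable in each pixel. The noise may be uniform, or may replace each pixel by a random bit with the correct mean. For large $n$ and $J\ge n^C$, Theorem 4.2 gives error
$$O\Big(\frac1{n\log J}+\frac1{n^2}\Big).$$
Both terms are necessary when $n\ge4\lceil\beta^{-2}\rceil$ and $\sigma\ge4\beta$. Polynomially many samples already give error $o(\sigma^2)$, which is below the order obtained for Gaussian noise in [6, 10].

## 6 Discussion and Future Directions

When the signal is spread over many coordinates, independence between them can replace knowledge of the noise. Under Definitions 1 and 2, the quasi-uniform second-order reconstruction sought in [4] is possible at every noise level, down to a resolution of order $\beta^2\tau$.

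The results have limits. The constants, including the sketch dimension, grow quickly with $d$ and $\rho$, and we make no claim about practical performance. The permitted fraction of outliers is small. The output is a point set or a union of convex hulls, whereas [6] produces a smooth manifold.

Three questions remain open. The first is the optimal polynomial factor in the sample size. The second is the exact limit of identifiability when $\sigma\ll\beta\tau$. The third is whether square-free weights give approximation of higher order on smoother manifolds.

## References

1. Y. Aizenbud, B. Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.
2. J. Batson, L. Royer. Noise2Self: Blind denoising by self-supervision. ICML, 2019.
3. J. Capitao-Miniconi, É. Gassiat, L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452.
4. S. Faigenbaum-Golovin, D. Levin. Manifold reconstruction and denoising from scattered data in high dimension via a generalization of $L_1$-median. arXiv:2012.12546.
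5. H. Federer. Curvature measures. Trans. Amer. Math. Soc. 93, 1959.
6. C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084.
7. C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.
8. L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. COLT, 2016.
9. C. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. Ann. Statist. 40, 2012.
10. R. Li, Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.
11. Y. Lipman, D. Cohen-Or, D. Levin, H. Tal-Ezer. Parameterization-free projection for geometry reconstruction. ACM Trans. Graph. 26, 2007.
12. D. L. McLeish. Dependent central limit theorems and invariance principles. Ann. Probab. 2, 1974.
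13. S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli 21, 2015.
14. P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom. 39, 2008.
15. Y. Shen, S. Wang, A. Lamy, M. Avagyan, J. Wright. Local averaging accurately distills manifold structure from noisy data. arXiv:2506.18761.
16. K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.
17. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
18. R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
19. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 2020.
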